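# Even Moments Are Optimal Summary Statistics for Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical methods for offline policy evaluation with $d$ linear features see their data only through a fixed list of $O(d^2)$ averages. Perdomo, Krishnamurthy, Bartlett and Kakade determined when this list reveals the value function. We ask whether another list can do better, and how long it must be.

Suppose that the value function is linearly realizable, and that the next state-action distribution is at most $C>1$ times the data distribution. We prove that the shortest list of averages that always determines the value function has length $\Theta(d^k)$, where $k$ is the least **even** integer with $\gamma^kC\le1$ and $\gamma$ is the discount factor. Moments of order $k$ attain this bound, and the lower bound holds for arbitrary statistics observed exactly. In particular, no list of $o(d^4)$ averages tolerates a larger $C$ than least squares temporal difference learning. We also prove a lower bound on precision that covers random and infinite lists. Finally, when low distribution shift is measured in $L^q$, the required length is $\Theta(d^q)$ for even $q$, while for every other $q\ge1$ no finite list suffices once $d\ge2q+7$.

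## 1 Introduction

Offline policy evaluation (OPE) is the task of estimating a policy's value function from transitions collected in some other way. With linear function approximation, the standard methods are fitted Q-iteration (FQI) and least squares temporal difference learning (LSTD). Both begin by compressing the dataset into a few second moments. These averages can be computed in one pass, pooled across sites, and kept after the raw data are deleted.

Perdomo et al. (2022) identified the price of this compression. They showed that these *linear estimators* can recover a linearly realizable value function exactly when a certain matrix is invertible. They also observed that invertibility can fail on well-covered problems, where a nonlinear method still succeeds. On such problems the dataset contains the answer and its summary does not.

This suggests choosing a different summary. One could record third moments, histograms, or the mean activations of a fixed neural network. How many averages are needed to preserve the value function, and which ones should they be?

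In this paper, we answer this question up to factors independent of the dimension. The answer depends on the amount of distribution shift through a staircase, and on every step of the staircase ordinary moments are optimal.

### 1.1 Summary statistics & the offline policy evaluation problem

Fix $\gamma\in(0,1)$. A *problem* $\mathcal I$ consists of a $\gamma$-discounted MDP with rewards in $[-1,1]$, a policy $\pi$, an offline distribution $\mathcal D$, and features $\phi(s,a)\in[-1,1]^d$. A sample is generated by drawing $(s,a)\sim\mathcal D$, $r\sim R(s,a)$, $s'\sim P(\cdot\mid s,a)$ and $a'\sim\pi(s')$. We write
$$x=\phi(s,a),\qquad y=\phi(s',a'),\qquad \Sigma=\mathbb E\,xx^\top .$$

**Assumption 1 (Linear Realizability).** $\Sigma$ is invertible, and $Q^\pi=\phi^\top\theta^\star$ for some $\theta^\star\in\mathbb R^d$.

**Assumption 2 (One-Step Coverage).** The law $\mathcal D'$ of $(s',a')$ satisfies $\mathcal D'\le C\,\mathcal D$.

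Assumption 2 is the feature-independent form of a bound on the distribution shift coefficient $\mathcal C_{\rm ds}$, the least $\beta$ with $\mathbb E\,yy^\top\preceq\beta\Sigma$. It is implied by the pushforward concentrability condition of Xie and Jiang (2021), with $C=C_SC_A$.

**Definition 1.1 (Summary).** A *summary of size $m$* is a bounded measurable map $\Psi:[-1,1]^{2d+1}\to\mathbb R^m$. Its value on a problem is $\Psi(\mathcal I)=\mathbb E\,\Psi(x,r,y)$. It *identifies* a class of problems if any two problems in the class with the same value have the same $\theta^\star$.

No restriction is placed on how $\theta^\star$ is decoded. FQI, LSTD and Bellman residual minimization all use summaries of size $O(d^2)$.

### 1.2 Our contributions

For $C>1$, define
$$p=\frac{\log C}{\log(1/\gamma)},\qquad k_\star=2\lceil p/2\rceil .$$
Thus $k_\star$ is the least even integer with $\gamma^{k_\star}C\le1$.

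**Theorem 1 (Informal).** *Under Assumptions 1 and 2, moments of order $k_\star$ determine $\theta^\star$. For even $k>p$, a closed-form estimator based on moments of order $k$ converges at rate $n^{-1/2}$.*

The proof is short. Our main result is that no other choice of statistics is more economical.

**Theorem 2 (Informal).** *Every summary that identifies the problems satisfying Assumptions 1 and 2 has size $\Omega(d^{k_\star})$.*

The optimal size is therefore $\Theta(d^2)$ for $1<C\le\gamma^{-2}$, then $\Theta(d^4)$ for $\gamma^{-2}<C\le\gamma^{-4}$, and so on. Definition 1.1 does not mention polynomials, yet no exponent other than an even integer ever occurs. In particular, the familiar low distribution shift threshold $\gamma^{-2}$ is a barrier for every estimator based on $o(d^4)$ fixed averages.

The same exponent controls precision.

**Theorem 3 (Informal).** *Suppose $m$ statistics bounded by 1 are chosen in advance, possibly at random, and observed to within $\tau$. Constant accuracy requires $m/\tau^2=\Omega(d^{k_\star})$, even if $\Sigma$ is bounded below by a constant.*

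The role of even integers is starkest when coverage is replaced by a moment condition.

**Theorem 4 (Informal).** *Under low distribution shift in $L^q$, the optimal size is $\Theta(d^q)$ if $q$ is an even integer. Otherwise it is infinite for $d\ge2q+7$, although the data distribution determines $\theta^\star$.*

### 1.3 Related work

**Linear OPE.** Wang et al. (2021) analyze FQI under low distribution shift. The closest result to ours is Theorem 3 of Perdomo et al. (2022), an instance-wise lower bound for one particular summary. Ours is a worst-case lower bound for all summaries. Amortila et al. (2026) sharpen the analysis of LSTD under invertibility. Other methods that avoid Bellman completeness use tournaments (Xie and Jiang, 2021) or weights fitted to the data (Li and Jiang, 2026; van der Laan and Kallus, 2026). Lee et al. (2026) study which coarsenings of individual records preserve policy values at a single decision point. We know of no earlier lower bound on the number of averages needed in our setting.

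**Instruments.** The view of LSTD as an instrumental variable method is due to Bradtke and Barto (1996). Our estimator minimizes the kernel Bellman loss of Feng et al. (2019) with a polynomial kernel; what is new is the degree that guarantees identification. It is known that finitely many instruments can fail to identify a conditional moment model (Domínguez and Lobato, 2004). Counting the expectations that determine a functional is a form of elicitation complexity (Frongillo and Kash, 2021).

**Lower bound techniques.** We use orthogonality as in statistical query lower bounds (Blum et al., 1994), dual polynomials placed on subsets of coordinates (Sherstov, 2011), moment matching along a hidden direction (Diakonikolas et al., 2017), and the rank of near-identity matrices (Alon, 2009). Daniely and Feldman (2019) separate adaptive from non-adaptive queries in classification. Our chains of growing features descend from the examples of Tsitsiklis and Van Roy (1996) and Amortila et al. (2020).

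Li et al. (2019) find a dichotomy between even and other exponents for $(1+\varepsilon)$-approximate subspace sketches. Theorem 4 needs an obstruction that survives every constant approximation factor. We obtain it from a smoothing estimate in the spirit of Lafforgue (2008).

## 2 Preliminaries

**Notation.** Unlabelled norms are Euclidean norms of vectors and operator norms of matrices. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ may depend on $\gamma$, $C$ and $q$, but not on $d$.

**Distribution shift in $L^q$.** For $q\ge1$, let
$$\gamma_q=\gamma\,\max_{v\ne0}\frac{\|v^\top y\|_{L^q}}{\|v^\top x\|_{L^q}} .$$
Then $\gamma_2=\gamma\sqrt{\mathcal C_{\rm ds}}$, so the usual low distribution shift condition reads $\gamma_2<1$. Assumption 2 gives $\gamma_q\le\gamma C^{1/q}$, a change of measure familiar from $L^q$ analyses of value iteration (Munos, 2007).

**Leverage.** We let $\rho$ be an almost sure bound on both $\|\Sigma^{-1/2}x\|$ and $\|\Sigma^{-1/2}y\|$. Note that $\rho\ge1$.

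## 3 Higher-Order LSTD

Realizability gives $\mathbb E[(x-\gamma y)^\top\theta^\star-r\mid x]=0$. Hence $A_k\theta^\star=b_k$, where
$$A_k=\mathbb E\,x^{\otimes(k-1)}(x-\gamma y)^\top,\qquad b_k=\mathbb E\,x^{\otimes(k-1)}r .$$
After removing repeated entries, $(A_k,b_k)$ is a summary of size $(d+1)\binom{d+k-2}{k-1}=O(d^k)$. Given $n$ i.i.d. samples, with hats denoting empirical averages, define
$$\widehat\theta_k\in\arg\min_\theta\big\|(\widehat\Sigma^{-1/2})^{\otimes(k-1)}(\widehat A_k\theta-\widehat b_k)\big\|^2 .$$

### 3.1 Even moments are sufficient

**Theorem 1.** *Let $k\ge2$ be even and let Assumption 1 hold.*

*(a) If $\gamma_k<1$, or if Assumption 2 holds with $\gamma^kC\le1$, then $\theta^\star$ is the only solution of $A_k\theta=b_k$. Moreover,*
$$\sigma_{\min}(A_k)\ge(1-\gamma_k)\,\lambda_{\min}(\Sigma)^{k/2}.\tag{3.1}$$

*(b) Let $\varepsilon_n=(1+\sqrt{2\log(3/\delta)})/\sqrt n$. If $\varepsilon_n\le(1-\gamma_k)/(4k\rho^k)$, then with probability at least $1-\delta$,*
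$$\|\Sigma^{1/2}(\widehat\theta_k-\theta^\star)\|\le\frac{8\rho^{k-1}}{(1-\gamma)(1-\gamma_k)}\,\varepsilon_n .$$

The proof is in Appendix A. It tests an error direction $v$ against the instrument $(v^\top x)^{k-1}$. This instrument emphasizes states where $|v^\top x|$ is large, and coverage limits how much larger it can become in one step.

### 3.2 Contextualizing higher-order LSTD

**LSTD.** For $k=2$ the estimator is LSTD. In whitened coordinates, (3.1) is then the singular value bound of Perdomo et al. (2022) under low distribution shift.

**Coordinate invariance and computation.** With $e_i(\theta)=(x_i-\gamma y_i)^\top\theta-r_i$, the objective equals
$$\frac1{n^2}\sum_{i,j}(x_i^\top\widehat\Sigma^{-1}x_j)^{k-1}e_i(\theta)e_j(\theta).\tag{3.2}$$
The fitted value function is therefore unchanged by invertible linear maps of the features. It can be computed without forming any tensor.

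**BVFT.** The tournament method of Xie and Jiang (2021) enumerates a function class and has rate $n^{-1/4}$ under pushforward concentrability. For linear OPE, Theorem 1 gives a closed form and rate $n^{-1/2}$ under weaker coverage. Its factor $\rho^{k-1}$ is exponential in the effective horizon, so neither guarantee dominates the other.

## 4 Arbitrary Summary Statistics

Throughout this section, $C>1$ and $k=k_\star$. All hard instances have finitely many states and one action.

### 4.1 Order $d^{k_\star}$ averages are necessary

**Theorem 2.** *There are $c>0$ and $d_0$, depending only on $\gamma$ and $C$, with the following property. For every $d\ge d_0$ and every summary $\Psi$ of size at most $c\,d^k$, there are problems $\mathcal I,\bar{\mathcal I}$ satisfying Assumptions 1 and 2 such that:*

- *$\Psi(\mathcal I)=\Psi(\bar{\mathcal I})$;*
- *both covariance matrices are at least $c\,d^{-k-1}I$;*
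- *$\bar\theta^\star=2\theta^\star$ and $\|\theta^\star\|\ge c$.*

*Consequently, the smallest summary that identifies this class has size $\Theta(d^{k_\star})$.*

The full proof is in Appendix B. It has three steps.

First, suppose $\Psi$ distinguishes $\theta^\star=v$ from $\theta^\star=2v$. Convex separation gives a linear combination of the statistics whose value $f_v(u)$ on a zero-reward self-loop with feature $u$ is essentially nonnegative. Chains that lose a factor $C$ in probability and gain a factor $1/\gamma$ in feature size force $f_v$ to grow at least like $|v^\top u|^p$.

Second, a nonnegative univariate polynomial of degree below $k$ has degree at most $k-2<p$, and so cannot grow this fast. We turn this fact into a test function on $k$ coordinates. The $\Omega(d^k)$ placements of this test function are orthogonal.

Third, either many $f_v$ correlate with their test functions at a common scale, or many grow so steeply that their values form a near-identity matrix. Both cases force the summary to have size $\Omega(d^k)$.

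### 4.2 Even moments also have optimal precision

**Theorem 3.** *There is $c>0$, depending only on $\gamma$ and $C$, such that for every $d\ge k$ there are $\binom dk$ pairs $(\mathcal I_S,\bar{\mathcal I}_S)$ of problems satisfying Assumptions 1 and 2 with the following properties.*

- *All covariance matrices are at least $cI$. In each pair, $\bar\theta^\star=2\theta^\star$ and $\|\theta^\star\|\ge c$.*
- *In each pair, all moments of $(x,r,y)$ of order below $k$ agree.*
- *Every map $\Psi$ into the unit ball of a Hilbert space satisfies*
$$\sum_S\|\Psi(\mathcal I_S)-\Psi(\bar{\mathcal I}_S)\|^2\le1/c .$$

Thus every bounded kernel embedding places some pair within distance $O(d^{-k/2})$, although their value functions differ by a constant in $L^2(\mathcal D)$.

This order is optimal when $\gamma^kC<1$. The map $\Psi=x^{\otimes(k-1)}\otimes(x-\gamma y,r)/(3d^{k/2})$ has norm at most 1. For any two covered problems with covariances at least $cI$,
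$$A_k(\theta^\star-\bar\theta^\star)=(b_k-\bar b_k)-(A_k-\bar A_k)\bar\theta^\star,\qquad\|\bar\theta^\star\|\le\frac1{(1-\gamma)\sqrt c}.$$
By (3.1), $\|\theta^\star-\bar\theta^\star\|\lesssim d^{k/2}\|\Psi(\mathcal I)-\Psi(\bar{\mathcal I})\|$.

### 4.3 Going beyond fixed summaries

**Randomization.** Theorem 2 concerns one list that works for all problems. For a single problem, $d$ Gaussian combinations of the equations $A_k\theta=b_k$ almost surely determine $\theta^\star$. Theorem 3 shows that this saving must be paid for in precision.

Indeed, let $\Psi$ be a random summary with $m$ coordinates in $[-1,1]$. Applying Theorem 3 to $\Psi/\sqrt m$ and averaging gives a fixed $S$ with $\mathbb E\|\Psi(\mathcal I_S)-\Psi(\bar{\mathcal I}_S)\|^2\lesssim m/d^k$. By Markov's inequality, unless $m/\tau^2=\Omega(d^k)$, the two summaries agree to within $\tau$ in every coordinate with probability at least $0.9$.

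**Adaptivity.** The picture changes if each average may depend on earlier answers. The following observation borrows from BVFT the idea of tailoring a test function to the candidates that remain.

**Proposition 4.1.** *If Assumption 1 holds and $\gamma_q<1$ for a known $q\ge1$, then $d$ adaptive rounds of $d+1$ exact averages determine $\theta^\star$.*

*Proof.* In round $i$, choose $v_i\ne0$ orthogonal to $\alpha_1,\dots,\alpha_{i-1}$. Set $g_i=\operatorname{sign}(v_i^\top x)|v_i^\top x|^{q-1}$, and request $\alpha_i=\mathbb E\,g_i(x-\gamma y)$ and $\beta_i=\mathbb E\,g_ir$. Then $\alpha_i^\top\theta^\star=\beta_i$. Hölder's inequality gives $\alpha_i^\top v_i\ge(1-\gamma_q)\mathbb E|v_i^\top x|^q>0$, so the $\alpha_i$ are linearly independent. ∎

Under Assumption 2, this applies with any $q>p$. The growth from $d^2$ to $d^{k_\star}$ is therefore the cost of choosing the statistics before seeing the data.

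## 5 Offline Policy Evaluation without Coverage

Low distribution shift does not require the next states to lie in the support of $\mathcal D$. Let $\mathcal L_q$ be the class of problems satisfying Assumption 1 and $\gamma_q<1$. LSTD solves $\mathcal L_2$. By Proposition 4.1, the law of $(x,r,y)$ determines $\theta^\star$ on every $\mathcal L_q$. Fixed summaries behave very differently.

**Theorem 4.** *Let $q\ge1$.*

*(a) If $q$ is an even integer, the smallest summary identifying $\mathcal L_q$ has size $\Theta(d^q)$.*

*(b) Otherwise, for $d\ge2q+7$, no summary of any finite size identifies $\mathcal L_q$.*

For example, replacing the exponent $2$ in the low distribution shift condition by $1.99$ or $2.01$ takes the required number of averages from $\Theta(d^2)$ to infinity.

The proof is in Appendix C. An identifying summary would give matrices of bounded rank whose entries are within a constant factor of $|v^\top u|^q$. Averaging such a matrix over the level sets of $v^\top u$ produces a smooth function, which cannot be comparable to $|t|^q$ near zero unless $q$ is even.

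## 6 Discussion

We have determined how many fixed averages preserve a linearly realizable value function under one-step coverage. Restricting attention to moments loses only a factor independent of $d$, and the first improvement over LSTD's coverage threshold requires order $d^4$ statistics.

Several questions remain. Our constants are not optimized, and they deteriorate as $C$ approaches a threshold from above. Our hard instances need not satisfy pushforward concentrability with the same constant, so that smaller class may have a smaller exponent. It would also be interesting to determine the tradeoff between the number of averages and the number of adaptive rounds.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
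- P. Amortila, N. Jiang, T. Xie. A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- M. Domínguez, I. Lobato. Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 2004.
- Y. Feng, L. Li, Q. Liu. A kernel loss for solving the Bellman equation. *NeurIPS*, 2019.
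- R. Frongillo, I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.
- V. Lafforgue. Un renforcement de la propriété (T). *Duke Math. J.*, 2008.
- K. Lee, Y. Zou, M. Kosorok. What a data release must preserve for off-policy evaluation. arXiv:2610.15283, 2026.
- X. Li, N. Jiang. Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
- Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. arXiv:1904.05543, 2019.
- R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM J. Control Optim.*, 2007.
- J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.
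- L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.
- R. Wang, Y. Wu, R. Salakhutdinov, S. Kakade. Instabilities of offline RL with pre-trained neural representation. *ICML*, 2021.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## A Supporting Arguments for Section 3: Proof of Theorem 1

**Part (a).** Let $v$ be a unit vector, and put $X=v^\top x$ and $Y=\gamma v^\top y$. Since $k$ is even, Hölder's inequality gives
$$\|A_kv\|\ge\langle v^{\otimes(k-1)},A_kv\rangle=\mathbb E\,X^{k-1}(X-Y)\ge(1-\gamma_k)\,\mathbb EX^k .$$
As $\mathbb EX^k\ge(v^\top\Sigma v)^{k/2}$, this proves (3.1), which is trivial if $\gamma_k\ge1$. It also settles the case $\gamma_k<1$.

Now let Assumption 2 hold with $\gamma^kC\le1$, and suppose $A_kv=0$. By strict convexity, $kX^{k-1}(X-Y)\ge X^k-Y^k$, with equality only if $X=Y$. The left side has mean zero and the right side has nonnegative mean, so $X=Y$ almost surely. Coverage gives $\|Y\|_{L^\infty}\le\gamma\|X\|_{L^\infty}$. Thus $X=0$, contradicting $\Sigma\succ0$.

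**Part (b).** By (3.2), we may change coordinates so that $\Sigma=I$. For i.i.d. vectors of norm at most $L$, the empirical mean is within $L\varepsilon_n$ of the mean with probability at least $1-\delta/3$. This follows from the bound $L/\sqrt n$ on the expected deviation and McDiarmid's inequality.

Since $|(x-\gamma y)^\top\theta^\star-r|\le2/(1-\gamma)$, with probability at least $1-\delta$,
$$\|\widehat A_k-A_k\|\le2\rho^k\varepsilon_n,\qquad\|\widehat\Sigma-I\|\le\rho^2\varepsilon_n\le\frac1{4k},\qquad\|\widehat A_k\theta^\star-\widehat b_k\|\le\frac{2\rho^{k-1}\varepsilon_n}{1-\gamma}.$$
By (3.1), $\sigma_{\min}(\widehat A_k)\ge(1-\gamma_k)/2$. The matrix $W=(\widehat\Sigma^{-1/2})^{\otimes(k-1)}$ has condition number at most $\big(\frac{4k+1}{4k-1}\big)^{k/2}\le2$. Finally, $W\widehat A_k(\widehat\theta_k-\theta^\star)$ is an orthogonal projection of $W(\widehat b_k-\widehat A_k\theta^\star)$. Hence
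$$\|\widehat\theta_k-\theta^\star\|\le\frac{4}{1-\gamma_k}\|\widehat A_k\theta^\star-\widehat b_k\|,$$
which gives the claim. ∎

## B Supporting Arguments for Section 4: Lower Bounds

### B.1 Building pairs of problems

A *block* is a finite Markov reward process with features in $[-1,1]^d$, finitely supported rewards in $[-1,1]$, and a weight $w(s)\ge0$ on each state. Its *law* is the finite measure on triples $(x,r,y)$ obtained by using $w$ in place of $\mathcal D$. It is *covered* if $\sum_sw(s)P(s'\mid s)\le Cw(s')$ for every $s'$.

Fix $v\neq0$ with $\|v\|_1\le1/3$. A *$v$-pair* consists of two blocks whose value functions are $\phi^\top v$ and $2\phi^\top v$. Its *difference* is the first law minus the second, and its *size* is its total weight. We form nonnegative combinations of $v$-pairs by scaling weights and taking disjoint unions. This preserves coverage and acts linearly on differences. If the difference has total mass zero, the two blocks have equal total weight, and dividing by it gives two problems.

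Write $\Psi[g]=\int\Psi\,dg$ for a signed measure $g$, and let
$$\ell^r_u=\delta_{(u,r,u)}+\delta_{(-u,-r,-u)},\qquad\ell_u=\ell_u^0,\qquad K=\frac{6\cdot2^pC^2}{C-1}.$$

**Lemma B.1.** *Let $u,u'\in[-1,1]^d$.*

*(a) The measure $\ell_u$ is the difference of a covered $v$-pair of size 6, called the basic pair at $u$. In both of its blocks, $\int xx^\top\succeq2uu^\top$.*

*(b) Suppose $0<\eta\le\gamma^2/2$, $v^\top u'\ne0$ and $|v^\top u|\le\eta|v^\top u'|$. Then $K\eta^p\ell_{u'}-\ell_u$ is the difference of a covered $v$-pair of size $O(1)$.*

*Proof.* Put $t=(1-\gamma)v^\top u$, so $|3t|\le1$. Each state below is added together with a mirror image, which has negated features and rewards and leads to the mirror images of its successors.

(a) In the first block, use an absorbing state with feature $u$, weight 2, and reward uniform on $\{0,2t\}$. In the second, use one with feature $u$, weight 1, and reward $2t$.

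(b) Start with $w=K\eta^p/2$ times the basic pair at $u'$. Let $T\ge1$ be the largest integer with $2\eta\le\gamma^{T+1}$. Add to both blocks states $s_1,\dots,s_T$, where $s_j$ has weight $3C^{-j}$, reward zero, and feature $\alpha_ju'$ with
$$\alpha_j=(2-\gamma)\gamma^{-j}\,\frac{v^\top u}{v^\top u'},\qquad|\alpha_j|\le\gamma .$$
For $j<T$, the state $s_j$ moves to $s_{j+1}$. The state $s_T$ moves to the absorbing states at $\pm u'$ with probabilities $(1\pm\alpha_T/\gamma)/2$. At each $s_j$ we have $x=\gamma\mathbb E[y\mid s_j]$, so every linear function satisfies the Bellman equation there.

Next add a state $s_0$ with feature $u$ and reward $-t$. In the first block it has weight 3 and moves to $s_1$. In the second it has weight 4, stays put with probability $1/4$, and otherwise moves to $s_1$. The two Bellman equations hold because
$$-t+(2-\gamma)v^\top u=v^\top u,\qquad-t+\tfrac14\cdot2\gamma\,v^\top u+\tfrac34\cdot2(2-\gamma)v^\top u=2v^\top u .$$

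Coverage holds at $s_0,\dots,s_T$ by the choice of weights. Each absorbing state has weight at least $w$ and receives extra inflow $3C^{-T}$ from the two chains together. Since $\gamma^p=1/C$ and $\gamma^{T+2}<2\eta$,
$$3C^{-T}\le3C^2(2\eta)^p=(C-1)w .$$
So the pair is covered. It has size $O(1)$ and difference $w\ell_{u'}-\ell_u^{-t}$.

Finally, consider another pair of absorbing states with feature $u$. The first has weight 4 and reward uniform on $\{-t,3t\}$. The second has weight 3 and reward $0$ or $3t$ with probabilities $1/3$ and $2/3$. Their mean rewards are $t$ and $2t$, and the difference is $2\ell_u^{-t}-\ell_u$. Adding this pair to twice the previous one proves (b). ∎

Absorbing states with reward zero and features in $v^\perp$ can be added to both blocks without changing the difference. We call this *padding*. Let $\Pi$ be the orthogonal projection onto $v^\perp$.

**Lemma B.2.** *If $\Sigma_0\succeq0$, $v^\top\Sigma_0v\ge e\|v\|^2$ and $\|\Sigma_0\|\le L$ with $L\ge1$, then $\Sigma_0+\Pi\succeq\frac e{3L}I$.*

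*Proof.* For a unit vector $f$, the vector $f-\Pi f$ is parallel to $v$. Hence $e\|f-\Pi f\|^2\le2f^\top\Sigma_0f+2L\|\Pi f\|^2$. Adding $e\|\Pi f\|^2\le L\|\Pi f\|^2$ gives $e\le3L\,f^\top(\Sigma_0+\Pi)f$. ∎

### B.2 A test function on $k$ coordinates

**Lemma B.3.** *For even $k\ge2$ there is a constant $c_k$ such that, for every integer $h\ge k$, there are finitely supported $\omega^+,\omega^0:\mathbb Z^k\to\mathbb R$ with these properties:*

1. *$\omega^+\ge0$ has total mass 2 and is supported on $|\mathbf 1^\top z|=h$.*
2. *$\omega^0$ is supported on $|\mathbf 1^\top z|<k$, and $\|\omega^0\|_1\le c_kh^{k-2}$.*
3. *$\omega=\omega^++\omega^0$ sums to zero along every axis-parallel line.*

*Proof.* Identify a function $\omega$ with the Laurent polynomial $\sum_z\omega(z)X_1^{z_1}\cdots X_k^{z_k}$. Every multiple of $\Delta=\prod_i(X_i-1)$ has property 3. Put $X=X_1$ and $Y_i=X_i/X_1$ for $i\ge2$. In these variables, the exponent of $X$ in a monomial is $\mathbf 1^\top z$.

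Over the ring of Laurent polynomials in $Y$, the polynomial $\Delta$ has degree $k$ in $X$, and its leading and constant coefficients are units. We can therefore reduce both positive and negative powers of $X$ to obtain
$$X^h+X^{-h}\equiv\sum_{j=0}^{k-1}a_j(Y)X^j\pmod\Delta .$$
Setting $Y=\mathbf 1$ gives a congruence modulo $(X-1)^k$. Hence, for every polynomial $f$ of degree below $k$,
$$f(h)+f(-h)=\sum_ja_j(\mathbf 1)f(j).\tag{B.1}$$
Thus $a_j(\mathbf 1)=L_j(h)+L_j(-h)$, where $L_j$ is the Lagrange basis on $\{0,\dots,k-1\}$. Since $k-1$ is odd, the leading terms cancel. So $\sum_j|a_j(\mathbf 1)|\le c_kh^{k-2}/2$ for a suitable $c_k>0$.

Let $\Phi_M$ be the average of the monomials in $Y$ with all exponents in $\{1,\dots,M\}$. Multiplying $\Phi_M$ by a fixed monomial in $Y$ changes its coefficients by $o(1)$ in $\ell_1$ as $M\to\infty$. Therefore $\|a_j\Phi_M\|_1\to|a_j(\mathbf 1)|$. For large $M$, take
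$$\omega^+=\Phi_M(X^h+X^{-h}),\qquad\omega^0=-\Phi_M\sum_ja_jX^j.\qquad∎$$

**Choice of constants.** Let $k=k_\star$, so that $p>k-2$. Fix $h$ so large that $\eta=k/h$ and $\kappa=K\eta^p$ satisfy
$$\eta\le\gamma^2/2,\qquad\kappa\le1,\qquad\kappa\|\omega^0\|_1\le1 .$$
Fix an integer $B\ge2$ such that $\omega$ is supported in $\{-B,\dots,B\}^k$. Then $h\le kB$, so $1/B\le\eta$.

Let $z$ be uniform on $\{-B,\dots,B\}^{\bar d}$, for a dimension $\bar d\ge k$ chosen below. For each $k$-subset $S\subseteq[\bar d]$, put $\omega_S(z)=(2B+1)^k\omega(z_S)$, and define $\omega_S^+$ and $\omega_S^0$ likewise. Then
$$\mathbb E\,\omega_S^+=2,\qquad\mathbb E|\omega_S^0|\le1/\kappa .$$
By property 3, $\omega_S$ is orthogonal to every function that ignores some coordinate in $S$. In particular, the $\omega_S$ have mean zero and are mutually orthogonal. Their common squared norm $V$ does not depend on $\bar d$.

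### B.3 Proof of Theorem 2: the number of averages

Append the constant 1 to $\Psi$, so that it has $m+1$ coordinates.

**Directions and test points.** Let $\bar d=\lfloor d/2\rfloor$ and $N=\binom{\bar d}k$. We write vectors in two parts of length $\bar d$, with any remaining coordinate equal to zero. For large $d$, Hoeffding's inequality and a union bound give vectors $w_S\in\{\pm1\}^{\bar d}$ with $|w_S^\top w_{S'}|\le\bar d^{\,2/3}$ for all $S\ne S'$. Put $J=\lfloor\frac13\log_B\bar d\rfloor-1$ and
$$v_S=\tfrac16\big(\mathbf 1_S/k,\;w_S/\bar d\big),\qquad u_S=(0,w_S),\qquad u_{j,z}=(B^{-j-1}z,\,0)\quad(1\le j\le J).$$
Then $\|v_S\|_1=1/3$ and $\|v_S\|\ge1/(6\sqrt k)$. Let $\mathcal U$ be the finite set of all points $u_S$ and $u_{j,z}$.

Call $6|v_S^\top u|$ the *$S$-level* of $u$. The $S$-levels are as follows:

- $u_S$ has level 1;
- $u_{S'}$ has level at most $B^{-J-1}$ for $S'\ne S$;
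- $u_{j,z}$ has level $B^{-j-1}|\mathbf 1^\top z_S|/k\le B^{-j}$.

**Separation.** Call $(u,u')\in\mathcal U^2$ *admissible* for $S$ if $v_S^\top u'\ne0$ and $|v_S^\top u|\le\eta|v_S^\top u'|$. Let $\mathcal G_S$ consist of the zero measure, all $\ell_u$ with $u\in\mathcal U$, and all $\kappa\ell_{u'}-\ell_u$ with $(u,u')$ admissible. Put $\varepsilon=1/(8N)$.

Suppose that, for some $S$, zero lies in the convex hull of the vectors $\Psi[g+\varepsilon\ell_{u_S}]$ with $g\in\mathcal G_S$. Lemma B.1 then gives a covered $v_S$-pair of size $O(1)$ whose blocks have equal total weight and equal integrals of $\Psi$. It contains $\varepsilon$ times the basic pair at $u_S$.

Pad this pair with unit weights on an orthonormal basis of $v_S^\perp$. Lemma B.2 applies with $\Sigma_0=2\varepsilon u_Su_S^\top$, $e=\varepsilon/2$ and $L=1$. After division by the total weight $O(d)$, both covariances are at least $\Omega(\varepsilon/d)I=\Omega(d^{-k-1})I$. These are the required problems.

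It remains to show that $m=\Omega(N)$ if no such $S$ exists. In that case, for each $S$ some linear functional $a_S$ is positive on all these vectors. Let $f_S(u)=a_S^\top\Psi[\ell_u]$. Taking $g=0$ shows that $f_S(u_S)>0$, so we may normalize to obtain
$$f_S(u_S)=1,\qquad f_S\ge-\varepsilon\ \text{ on }\mathcal U,\qquad f_S(u)\le\kappa f_S(u')+\varepsilon\ \text{ for admissible }(u,u').\tag{B.2}$$
Let $G_S(j)$ be the maximum of $|f_S|$ over the points of $\mathcal U$ with $S$-level at most $B^{-j}$. It is nonincreasing in $j$. Since $1/B\le\eta$, taking $u'=u_S$ in (B.2) gives $G_S(1)\le2$. Call $S$ *steep* if $G_S(J+1)\le1/(2N)$.

**Case 1: at least $N/2$ sets are steep.** The matrix $(f_S(u_{S'}))$, indexed by the steep sets, has unit diagonal and off-diagonal entries of magnitude at most $1/(2N)$. It is therefore invertible. Its rank is at most $m+1$, so $m+1\ge N/2$.

**Case 2: at least $N/2$ sets are not steep.** For each such $S$,
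$$\prod_{j=1}^J\frac{G_S(j)}{G_S(j+1)}<4N,$$
and every factor is at least 1. So at least half of the factors are at most $\Lambda=(4N)^{2/J}$. Note that $\Lambda=O(1)$, because $\log N=O(J)$. By averaging, there is a single $j$ such that $G_S(j)\le\Lambda G_S(j+1)$ for at least $N/4$ sets that are not steep.

Fix one of these sets. Write $g=G_S(j+1)>4\varepsilon$ and $F_S(z)=f_S(u_{j,z})$. Then $|F_S|\le\Lambda g$ everywhere, and $|F_S|\le g$ on the support of $\omega_S^0$.

Since $f_S\ge-\varepsilon$, some $u$ of level at most $B^{-j-1}$ has $f_S(u)=g$. On the support of $\omega_S^+$, the point $u_{j,z}$ has level $B^{-j-1}/\eta$, so $(u,u_{j,z})$ is admissible. By (B.2), $F_S\ge(g-\varepsilon)/\kappa\ge3g/(4\kappa)$ there. Therefore
$$\mathbb E[\omega_SF_S]\ge2\cdot\frac{3g}{4\kappa}-\frac g\kappa\ge\frac g2\ge\frac{\|F_S\|_{L^2}}{2\Lambda}.$$

All the $F_S$ lie in the space $\mathcal H$ spanned by the $m+1$ coordinates of $z\mapsto\Psi[\ell_{u_{j,z}}]$. Hence the projection of $\omega_S$ onto $\mathcal H$ has norm at least $1/(2\Lambda)$ for at least $N/4$ sets. Applying Bessel's inequality to each vector of an orthonormal basis of $\mathcal H$ gives
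$$\frac N{16\Lambda^2}\le\sum_S\|P_{\mathcal H}\omega_S\|_{L^2}^2\le V(m+1).$$

In both cases $m=\Omega(d^k)$. The matching upper bound is Theorem 1(a). ∎

### B.4 Proof of Theorem 3: precision

Take $\bar d=d$ and $v=\mathbf 1_S/(3k)$, so $\|v\|=1/(3\sqrt k)$. We construct a covered $v$-pair with difference
$$\sigma_S=\mathbb E_z[\omega_S(z)\,\ell_{z/B}].$$
The measure $\nu=\frac12\mathbb E_z[\omega_S^+(z)\ell_{z/B}]$ is a convex combination of measures $\ell_{u'}$ with $|v^\top u'|=h/(3kB)$. If $\omega_S^0(z)\ne0$, then $|v^\top z/B|\le\eta h/(3kB)$. By Lemma B.1(b), $\kappa\nu-\ell_{z/B}$ is then the difference of a covered pair of size $O(1)$.

Let $(\cdot)_\pm$ denote positive and negative parts, and put $\beta=\mathbb E(\omega_S^0)_-\le1/\kappa$. The identity
$$\sigma_S=(2-\kappa\beta)\,\nu+\mathbb E\big[(\omega_S^0)_+\,\ell_{z/B}\big]+\mathbb E\big[(\omega_S^0)_-\,(\kappa\nu-\ell_{z/B})\big]$$
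expresses $\sigma_S$ as the difference of a covered pair of size $O(1)$.

Since $2-\kappa\beta\ge1$, the first term contributes at least $\Sigma_0=\mathbb E[\omega_S^+zz^\top]/B^2$ to the second moment of each block. The coordinates outside $S$ are independent and centered, so $\|\Sigma_0\|\le2k$. Also $v^\top\Sigma_0v/\|v\|^2=2h^2/(kB^2)$.

Pad with total weight 4, spread uniformly over the features $\Pi\xi/2$ for $\xi\in\{\pm1\}^d$. These features lie in $[-1,1]^d$ and contribute second moment $\Pi$. Since $\sigma_S$ has mass zero, the blocks have a common total weight $W_S$, with $4\le W_S=O(1)$. By Lemma B.2, normalizing gives problems with covariances at least $\Omega(1)I$.

For any $\Psi$, set $F(z)=\Psi[\ell_{z/B}]$. Then
$$\Psi(\mathcal I_S)-\Psi(\bar{\mathcal I}_S)=W_S^{-1}\,\mathbb E[\omega_SF].$$
If $\Psi$ is a polynomial of degree below $k$, every monomial of $F$ ignores some coordinate in $S$, and the right side vanishes. If $\|\Psi\|\le1$, then $\|F\|\le2$. Bessel's inequality, applied coordinatewise, gives $\sum_S\|\mathbb E[\omega_SF]\|^2\le4V$. ∎

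## C Supporting Arguments for Section 5: Proof of Theorem 4

For (a), Theorem 1(a) gives the upper bound. For the lower bound, choose $C\in(\gamma^{-(q-2)},\gamma^{-q})$. Then $k_\star=q$, and every problem satisfying Assumptions 1 and 2 lies in $\mathcal L_q$. Theorem 2 applies.

For (b), let $k$ be the even integer with $k-2<q<k$. Suppose that a summary $\Psi$ of size $m$ identifies $\mathcal L_q$, and append the constant 1 to it.

**Contracting pairs.** For a block with law $\mu$, let
$$E_\mu(f)=\int\big(|f^\top x|^q-\gamma^q|f^\top y|^q\big)\,d\mu .$$
Call a $v$-pair *contracting* if $E_\mu(v)\ge0$ in both blocks. The basic pair at $u$ has $E_\mu(v)\ge2(1-\gamma^q)|v^\top u|^q$.

Let $u,u'\in\frac\gamma2[-1,1]^d$ with $v^\top u'\ne0$, and put $K_q=6\cdot2^q/(1-\gamma^q)$. We claim that
$$K_q\,\Big|\frac{v^\top u}{v^\top u'}\Big|^q\ell_{u'}-\ell_u\tag{C.1}$$
is the difference of a contracting pair.

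To see this, repeat the proof of Lemma B.1(b) with $w=\frac12K_q|v^\top u/v^\top u'|^q$. Replace the chain by one absorbing state $s_1$ of weight zero and feature $x_1=(2-\gamma)u/\gamma$. Give it reward $(1-\gamma)v^\top x_1$ in the first block and twice that in the second. The Bellman equations and the computation of the difference go through as before. The state $s_0$ and its mirror image contribute at least $-6\cdot2^q|v^\top u|^q$ to $E_\mu(v)$, and the states at $\pm u'$ offset this. All other contributions are nonnegative.

Now suppose $E_\mu(v)>0$ in both blocks of a pair. Pad with weight $W$ on each vector $e_i$ of an orthonormal basis of $v^\perp$. This adds $W(1-\gamma^q)\sum_i|f^\top e_i|^q$ to $E_\mu(f)$. On the unit sphere, $E_\mu$ is positive near $\pm v/\|v\|$, and the added sum is bounded away from zero elsewhere. For large $W$, both blocks therefore have $E_\mu>0$ on the whole sphere, and their normalizations lie in $\mathcal L_q$.

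**A matrix of bounded rank.** Fix a finite set $\mathcal U\subset\frac\gamma2[-1,1]^d$ and a point $u_0\in\mathcal U$ with $v^\top u_0\ne0$. Let $g$ range over zero, the measures $\ell_u$, and the measures (C.1), with $u,u'\in\mathcal U$. For every $\varepsilon>0$, the convex hull of the vectors $\Psi[g+\varepsilon\ell_{u_0}]$ avoids zero. Otherwise the construction above would give two problems in $\mathcal L_q$ with equal summaries and parameters $v$ and $2v$.

As in (B.2), separation gives a function $f$ in the span of the coordinates of $u\mapsto\Psi[\ell_u]$ such that, on $\mathcal U$,
$$f(u_0)=1,\qquad f\ge-\varepsilon,\qquad f(u)\le K_q\Big|\frac{v^\top u}{v^\top u'}\Big|^qf(u')+\varepsilon\quad\text{if }v^\top u'\neq0 .$$
These functions stay bounded on $\mathcal U$ as $\varepsilon\to0$, so a subsequence converges to some $f_v$ in the same span. Using the last inequality for $(u,u_0)$ and for $(u_0,u)$ gives
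$$K_q^{-1}\Big|\frac{v^\top u}{v^\top u_0}\Big|^q\le f_v(u)\le K_q\Big|\frac{v^\top u}{v^\top u_0}\Big|^q .$$

Let $\bar d=2k+2$, so $\bar d+1\le d$. For $a,b\in[0,1]^{\bar d}$ and $t\in[-1,\bar d+1]$, take
$$v=\frac{(1,-a,0)}{3(\bar d+1)},\qquad u=\frac{\gamma\,(t,b,0)}{2(\bar d+1)},$$
and let $u_0$ correspond to $(t,b)=(1,0)$. Apply the preceding bounds on fine grids, and extend the values $f_v(u)$ as a step function. For every $\zeta\in(0,1)$, this gives a kernel $H(a;t,b)$ of rank at most $m+1$ with
$$K_q^{-1}|t-a^\top b|^q-\zeta\le H(a;t,b)\le K_q|t-a^\top b|^q+\zeta .\tag{C.2}$$
Its Hilbert–Schmidt norm is $O(1)$, so its trace norm is $O(\sqrt{m+1})$.

**Smoothing.** Let $\chi$ be a continuous function supported in $[-1,1]$ with $\int s^j\chi(s)\,ds=0$ for $0\le j<k$. For $f\in L^2([0,1]^{\bar d})$, define
$$(\mathcal Tf)(t,b)=\int\chi(t-a^\top b)f(a)\,da .$$
Plancherel's theorem in $t$ gives
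$$\|\mathcal Tf\|_{L^2}^2=\frac1{2\pi}\int|\widehat\chi(\xi)|^2\int_{[0,1]^{\bar d}}|\widehat f(\xi b)|^2\,db\,d\xi .$$
The inner integral is at most $\min\{1,(2\pi/|\xi|)^{\bar d}\}\|f\|_{L^2}^2$, by Cauchy–Schwarz and by Plancherel's theorem in $b$. Taylor's theorem and the vanishing moments give $|\widehat\chi(\xi)|\le|\xi|^k\int|s|^k|\chi|$. Since $\bar d=2k+2$, the resulting integral in $\xi$ converges, and $\|\mathcal T\|\lesssim\int|s|^k|\chi|$.

The integral of $\chi(t-a^\top b)H(a;t,b)$ over all variables is at most $\|\mathcal T\|$ times the trace norm of $H$. Bounding it below by (C.2) and letting $\zeta\to0$ yields
$$K_q^{-1}\int|s|^q\chi_+-K_q\int|s|^q\chi_-\ \lesssim\ \sqrt{m+1}\int|s|^k|\chi| .\tag{C.3}$$

**Contradiction.** By (B.1), the signed measure $\delta_h+\delta_{-h}-\sum_ja_j(\mathbf 1)\delta_j$ annihilates polynomials of degree below $k$. So does its convolution $\chi_1$ with a continuous probability density supported in $[-\frac12,\frac12]$. For $h>k$, the left side of (C.3), evaluated at $\chi_1$, is at least
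$$2K_q^{-1}(h-1)^q-K_q\,k^qc_k\,h^{k-2}.$$
Since $q>k-2$, we can fix $h$ so that this is positive.

For small $\tau>0$, the function $\chi_\tau(s)=\chi_1(s/\tau)/\tau$ is supported in $[-1,1]$, so (C.3) applies to it. The left side is a fixed positive multiple of $\tau^q$, and the right side is a fixed multiple of $\tau^k$. Since $q<k$, this is impossible as $\tau\to0$. ∎
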